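# Random-Order Online Facility Location with an Unknown Number of Demands: Ratio 8/3 for Uniform Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online metric facility location in Meyerson's model, where demands arrive in random order and the algorithm is not told how many there will be. For uniform facility costs we give a randomized $8/3$-competitive algorithm. The best previous ratio in this model was $3$; recent algorithms with smaller ratios need the number of demands $n$ in advance. Our algorithm opens facilities only at demands which have arrived. We show that no such algorithm can beat $2/(1-e^{-2})>2.313$ when $n$ is unknown and the optimum may open facilities anywhere. The algorithm is also $O(\log n/\log\log n)$-competitive when an oblivious adversary fixes the order. For nonuniform costs on a known finite set of sites, with random order and $n$ unknown, we lower Meyerson's ratio of $33$ to $5+2e<10.44$.

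## 1. Introduction

A company which installs servers as its customers sign up seldom knows how many customers it will eventually have. A program which clusters a stream of documents is in the same position, since the stream may be cut off at any moment. In both cases it is reasonable to regard the early arrivals as typical of the later ones. It is much less reasonable to assume that we know what fraction of the input has gone by.

Meyerson [8] modeled such tasks as *online facility location*. Demand points in a metric space arrive one by one. On each arrival we may pay to open facilities, and we then pay the distance from the new demand to the nearest open facility. An adversary chooses the demands, they arrive in uniformly random order, and their number $n$ is not revealed. An algorithm is $\rho$-competitive if on every instance its expected cost is at most $\rho$ times the offline optimum. Meyerson proved a ratio of $8$ for uniform facility costs and $33$ for nonuniform costs. For adversarial order, Fotakis [3] showed that the best ratio is $\Theta(\log n/\log\log n)$.

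Meyerson's uniform algorithm opens a facility at each demand with probability proportional to its distance from the open facilities. Kaplan, Naori, and Raz [6] showed that its true ratio is $4$, that halving the probabilities gives $3$, and that no algorithm does better than $2$. Huang and Jiang [5] showed that $3$ cannot be beaten by any rule which decides whether to open at the current demand from that demand and the open facilities alone.

In section 2 we obtain the ratio $8/3$ for uniform costs without knowing $n$. Our algorithm keeps track of all the solutions its random choice might have produced, and opens the new demand in those which serve it worst. In section 3 we prove a ratio of $5+2e$ for nonuniform costs on a known finite set of sites, by a new analysis of a retuned form of Meyerson's algorithm. Section 4 returns to uniform costs. It gives a lower bound of $2/(1-e^{-2})$ for algorithms which do not know $n$ and open only at demands that have arrived. It also shows that our $8/3$-competitive algorithm is asymptotically optimal in adversarial order. In section 5 we show that $O(1/\epsilon)$ stored solutions suffice for the ratio $8/3+\epsilon$. The optimal ratios remain open.

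The closest recent work assumes that $n$ is *known*. Huang and Jiang [5] obtain $2.42$ for uniform costs, and Peng and Tang [9] obtain $4.2674$ for nonuniform costs. Both treat the $t$th demand according to the value of $t/n$, so neither algorithm can run in Meyerson's model. We do not improve their bounds for known $n$. For unknown $n$, the best earlier ratios we are aware of are $3$ and $33$, together with a ratio of $8$ due to Li, Miao, Wu, and Xu (see [9]) for the special case of equal costs on prescribed sites.

## 2. Uniform Facility Costs

Scale the distances so that a facility costs $1$. The optimum may open facilities anywhere in the metric space, while our algorithm will open only at the current demand. Throughout this section $q=1/3$. We write $y^+=\max(y,0)$, and $|O|$ for the total length of a set $O$ of reals.

The algorithm maintains a *table*, which holds a facility set $F(\omega)$ for each *row* $\omega\in[0,1)$. All these sets start empty. At the outset we draw one row uniformly at random, and the facilities we actually open are those of that row. The table is updated deterministically, without reference to this choice. Maintaining an explicit distribution over solutions is a familiar device in online algorithms (see, for example, [1]); our contribution is the update rule and its analysis.

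For any point $v$ let $R_v(\omega)=dist(v,F(\omega))$, which is infinite if $F(\omega)$ is empty. The *radius* of $v$ is
$$\alpha_v=\min\{\alpha\ge 0:\ |\{\omega:R_v(\omega)>\alpha\}|\le q\alpha\}.$$
The minimum exists by right continuity and is at most $1/q$. Minimality gives $|\{R_v\ge\alpha_v\}|\ge q\alpha_v$. So when a demand $x$ arrives, we can choose a set of rows $O$ with
$$\{R_x>\alpha_x\}\subseteq O\subseteq\{R_x\ge\alpha_x\},\qquad |O|=q\alpha_x .$$
Ties are resolved in favor of the leftmost rows. We add $x$ to $F(\omega)$ for every $\omega\in O$. This is the whole algorithm.

The first demand is opened in every row. The table is constant on the intervals of a partition of $[0,1)$, and each arrival splits at most one interval, so the running time is polynomial. Averaged over the rows, the cost paid for $x$ is
$$\gamma_x=q\alpha_x+\int_{[0,1)\setminus O}R_x\ \le\ (1+q)\alpha_x .$$

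To see why this helps, suppose many demands arrive at one spot, at a small distance $r$ from the open facilities. Independent coins of bias $qr$ spend about $1/q$ on service before a facility opens there. Our rule gives the facility to a fresh $qr$ fraction of the rows at each step, and so spends only about $1/(2q)$. We can therefore afford a smaller $q$ than the value $1/2$ used in [6].

The difficulty is that the points of a real cluster do not coincide, and the distant ones may be opened in the most rows. Kaplan, Naori, and Raz [6] handle this bias for independent coins by crediting only certain *balanced* openings, an idea simplified in [5]. Our potential function plays a similar role. It must also allow for a demand being opened in rows which already have a facility from its cluster.

**Lemma 2.1** *The radius of a point never increases. At all times $|\alpha_u-\alpha_v|\le dist(u,v)$.*

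**Proof:** The first claim holds because $R_v$ never increases. For the second, let $d=dist(u,v)$. The set $\{R_v>\alpha_u+d\}$ lies inside $\{R_u>\alpha_u\}$, whose length is at most $q\alpha_u$. Hence $\alpha_v\le\alpha_u+d$. ■

Fix a cluster $C$ of the optimum solution, with center $c$. Let $\delta_z=dist(z,c)$ and $A=\sum_{z\in C}\delta_z$, so that the optimum pays $1+A$ for $C$. At a given moment, let $U$ be the set of demands of $C$ which have not yet arrived. For $z\in U$ and $s\in[0,\infty]$ define
$$a_z=\max(\alpha_z-\delta_z,\ \delta_z),\qquad H_z(s)=\min(a_z,s)-\delta_z,\qquad H(s)=\sum_{z\in U}H_z(s).$$
Each $H_z$ is continuous and nondecreasing in $s$, and $H_z(\delta_z)=0$. By lemma 2.1, $H_z(s)$ never increases with time.

Let $b(\omega)$ be the least $\delta_y$ over the demands $y\in C$ opened in row $\omega$, or $\infty$ if there are none. To account for facility costs we add *dummy rows* $[1,1+q)$, on which $b=\infty$ always, and we set $\Omega=[0,1+q)$.

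When $x\in U$ arrives, a real row outside $O$ has both $R_x\le\alpha_x\le\delta_x+a_x$ and $R_x\le\delta_x+b$. We charge the term $q\alpha_x$ to the dummy rows, and obtain
$$\gamma_x\le\int_{\Omega\setminus O}\big(2\delta_x+H_x(b)\big).\tag{1}$$
The integrand is nonnegative on all of $\Omega$.

Our potential is
$$\Phi=\min_{W\subseteq\Omega}\left[\frac{|\Omega\setminus W|^2}{2q}+\int_W H(b)\right].$$
The minimum, over measurable $W$, is attained because $b$ takes finitely many values. Informally, the rows in $W$ have settled for the facility they have, and the others are still waiting for a good one. Fix a minimizing $W$, and put
$$\Lambda=\frac{|\Omega\setminus W|}{q},\qquad G_x=\big(\min(\Lambda,H(a_x))-H(\delta_x)\big)^+ .$$

**Lemma 2.2** *If $x\in U$ arrives next and changes the potential from $\Phi$ to $\Phi'$, then*
$$\gamma_x+\Phi'-\Phi\le 2(1+q)\delta_x+q\Lambda H_x(\infty)-q\alpha_xG_x .$$

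**Proof:** Apart from $\Phi'$, all symbols refer to the moment before the arrival. Afterwards $H$ is replaced by a function which is at most $H-H_x$. The function $H-H_x$ is nondecreasing, and $b$ does not increase.

Suppose first that $G_x=0$. Keeping the same $W$ shows that $\Phi'-\Phi\le-\int_WH_x(b)$. Extending the integral in (1) to $\Omega$ gives $\gamma_x\le2(1+q)\delta_x+\int_WH_x(b)+q\Lambda H_x(\infty)$. The sum of these is the claim.

Now suppose that $G_x>0$. Then $a_x>\delta_x$, so $\alpha_x=a_x+\delta_x=2\delta_x+H_x(\infty)$. A row of $O$ has $\delta_x+b\ge R_x\ge\alpha_x$. Thus it has $b\ge a_x$ before the arrival, and $b\le\delta_x$ afterwards. Let $\eta=|O\setminus W|$. We bound $\Phi'$ using the set $W\cup O$:
$$\begin{aligned}\Phi'-\Phi&\le\frac{\eta^2}{2q}-\eta\Lambda-|O\cap W|\,H(a_x)+|O|\,H(\delta_x)-\int_{W\setminus O}H_x(b)\\&\le\frac{\eta^2}{2q}-|O|\,G_x-\int_{W\setminus O}H_x(b).\end{aligned}$$
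The rows outside $W\cup O$ have length $q\Lambda-\eta$, and $|O|\ge\eta$. So (1) gives
$$\gamma_x\le2(1+q-\eta)\delta_x+\int_{W\setminus O}H_x(b)+(q\Lambda-\eta)H_x(\infty).$$
Adding the two bounds,
$$\gamma_x+\Phi'-\Phi\le2(1+q)\delta_x+q\Lambda H_x(\infty)-|O|\,G_x+\eta\Big(\frac{\eta}{2q}-\alpha_x\Big).\tag{2}$$
Since $\eta\le|O|=q\alpha_x$, the last term is at most zero. ■

We want the last term in lemma 2.2 to cancel the one before it, on average over $x$. This comes down to an inequality about the intervals $[\delta_x,a_x]$, which involves neither time nor randomness.

**Lemma 2.3** *Let $X$ be a finite set. Suppose that $0\le\delta_x\le a_x\le M$ and $a_x+2\delta_x\ge M$ for all $x\in X$, and let $H_X(s)=\sum_{z\in X}(\min(a_z,s)-\delta_z)$. If $t\ge0$ and $H_X(t)\ge0$, then*
$$\sum_{x\in X}(a_x+\delta_x)\big(H_X(\min(a_x,t))-H_X(\delta_x)\big)^+\ \ge\ H_X(t)\,H_X(\infty).$$

**Proof:** Replacing $t$ by $\min(t,M)$ changes neither side, so assume $t\le M$. Let $S=\{x:\delta_x<t\}$. For $x\in S$ put $\bar a_x=\min(a_x,t)$ and
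$$g_x=H_X(\bar a_x)-H_X(\delta_x)=\sum_{z\in X}(\min(\bar a_x,a_z)-\delta_x)^+ .$$
The left side of the claim is $\sum_{x\in S}(a_x+\delta_x)g_x$. Let $B=\sum_{x\in S}(\bar a_x-\delta_x)$, which is at least $H_X(t)$. Write $a_x+\delta_x=(M-t)+w_x$. The hypothesis gives $w_x\ge t-\delta_x>0$ on $S$.

Let $N$ be the number of $z$ with $a_z>t$. Then $g_x\ge N(\bar a_x-\delta_x)$ and $(M-t)N\ge H_X(\infty)-H_X(t)$. Hence
$$(M-t)\sum_{x\in S}g_x\ge\big(H_X(\infty)-H_X(t)\big)H_X(t),$$
and it remains to prove that $\sum_{x\in S}w_xg_x\ge B^2$.

Let $h=M/3$. Every $a_x$ is at least $h$, because $3a_x\ge a_x+2\delta_x$. If $t\le h$, then $\bar a_x=t$ and $w_xg_x\ge|S|(t-\delta_x)^2$, so the Cauchy–Schwarz inequality finishes the proof.

Otherwise let $L=t-h>0$, and cut each interval $[\delta_x,\bar a_x]$ at $h$. The left piece has length $\ell_x=(h-\delta_x)^+$. The right piece $I_x=[\max(\delta_x,h),\bar a_x]$ has length $r_x\le L$. Let
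$$K(x,z)=w_x(\min(\bar a_x,\bar a_z)-\delta_x)^+,$$
so that $w_xg_x\ge\sum_{z\in S}K(x,z)$. We claim that for all $x,z\in S$, including $x=z$,
$$K(x,z)+K(z,x)-2L|I_x\cap I_z|\ \ge\ 2(\ell_x\ell_z+\ell_xr_z+\ell_zr_x).\tag{3}$$
This is enough. Applying Cauchy–Schwarz on $[h,t]$ to the sum of the indicator functions of the $I_x$ gives $L\sum_{x,z}|I_x\cap I_z|\ge(\sum_xr_x)^2$. Summing (3) over ordered pairs then gives $\sum_{x,z}K(x,z)\ge(\sum_x\ell_x+\sum_xr_x)^2=B^2$.

To prove (3), note that $w_x=L+(a_x-h)+(\delta_x-h)$. Call $x$ *near* if $\delta_x\le h$, and *far* otherwise. A far point has $\ell_x=0$ and $w_x\ge L+r_x$. A near point has $a_x-h\ge2\ell_x$ by hypothesis, and $r_x=\min(a_x-h,L)$. So a near point satisfies
$$w_x\ge L+\ell_x,\qquad w_x\ge L+r_x-\ell_x,\qquad r_x\ge\min(2\ell_x,L).\tag{4}$$

*Both points are far.* Each of $K(x,z)$ and $K(z,x)$ is at least $L|I_x\cap I_z|$, and the right side of (3) is zero.

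*The point $x$ is near and $z$ is far.* Let $\mu=\min(\bar a_x,\bar a_z)-h$. Then $|I_x\cap I_z|\le\mu$, and $\mu\ge\min(r_x,r_z)\ge\min(\ell_x,r_z)$ by (4). We have $K(x,z)=w_x(\ell_x+\mu)$ and $K(z,x)=w_z|I_x\cap I_z|$. The left side of (3) is therefore at least
$$(L+\ell_x)(\ell_x+\mu)-(L-r_z)\mu\ \ge\ L\ell_x+(\ell_x+r_z)\mu\ \ge\ 2\ell_xr_z .$$

*Both points are near.* Say $r_x\le r_z$. The left side of (3) is $w_x\ell_x+w_z\ell_z+(w_x+w_z-2L)r_x$. By (4) and $L\ge r_z$, this is at least
$$2\ell_x\ell_z+r_z(\ell_x+\ell_z)+\ell_xr_x+(w_z-L)r_x .$$
Subtracting the right side of (3) leaves
$$(\ell_z-\ell_x)(r_z-r_x)+(w_z-L-\ell_z)r_x .$$
The second term is nonnegative, so we are done unless $\ell_z<\ell_x$ and $r_x<r_z$. In that case $r_x<L$, so (4) gives $r_x\ge2\ell_x>2\ell_z$ and then $w_z-L-\ell_z\ge r_z-2\ell_z\ge r_z-r_x$. The second term is thus at least $(r_z-r_x)\ell_x$, which covers the first. ■

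**Lemma 2.4** *At all times, $\sum_{x\in U}\alpha_xG_x\ge\Lambda H(\infty)$.*

**Proof:** We first check that $\Lambda\le H(\infty)$. This is clear if $\Lambda=0$. Otherwise, adding rows of small length $\epsilon$ to $W$ changes the expression defining $\Phi$ by at most $\epsilon(H(\infty)-\Lambda)+\epsilon^2/(2q)$, and this cannot be negative. Since $H(0)\le0$, there is therefore a finite $t\ge0$ with $H(t)=\Lambda$. So $G_x=(H(\min(a_x,t))-H(\delta_x))^+$.

Let $X=\{x\in U:\alpha_x>2\delta_x\}$ and $M=\alpha_c$. For $x\in X$ we have $\alpha_x=a_x+\delta_x$, and lemma 2.1 gives $a_x\le M\le a_x+2\delta_x$. Each $z\in U\setminus X$ has $H_z(\infty)=0$, so $H-H_X$ is nondecreasing and vanishes at infinity. Consequently $H_X(t)\ge\Lambda$, $H_X(\infty)=H(\infty)$, and $G_x\ge(H_X(\min(a_x,t))-H_X(\delta_x))^+$. Lemma 2.3 now gives the claim. ■

So far the order of arrival has been arbitrary. Randomness enters only in the last step.

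**Theorem 2.1** *For uniform facility costs and random order, the algorithm is $8/3$-competitive in every metric space, without knowledge of $n$.*

**Proof:** Condition on the position of every demand outside $C$. Whenever a demand of $C$ is due, it is uniform in $U$ given the past, and the table is determined by the past. Averaging lemma 2.2 over $x\in U$ and applying lemma 2.4, we get
$$E[\gamma_x+\Phi'-\Phi]\le2(1+q)E[\delta_x].$$
A demand outside $C$ leaves $U$ and $b$ unchanged and cannot increase $H$, so it cannot increase $\Phi$. Initially $\Phi\le(1+q)^2/(2q)$, by taking $W=\emptyset$. At the end $H=0$, so $\Phi\ge0$. Summing over the arrivals,
$$E\Big[\sum_{x\in C}\gamma_x\Big]\le\frac{(1+q)^2}{2q}+2(1+q)A=\frac83(1+A).$$
We finish by summing over the clusters. ■

The constant is exact for this algorithm. Place one demand on each leaf of a star with $n$ edges of small length $\delta$. Every demand after the first costs $2\delta(1+q-2q\delta)$, while the optimum is at most $1+n\delta$. Now let $\delta\to0$ with $n\delta\to\infty$.

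## 3. Nonuniform Facility Costs

Now facilities may be opened only at a finite set of sites with positive costs. The sites and costs are known in advance, but $n$ is not. We use Meyerson's algorithm [8] with different probabilities and with randomly shifted cost classes, a device familiar from online bidding [2]. No table is needed. In this section only, $q=2e/5$, which exceeds $1$.

Draw $\theta$ uniformly from $[0,1)$. For each integer $j$, let $f_j=e^{j+\theta}$ and let $S_j$ be the set of sites of cost at most $f_j$. Let $F$ be the set of open facilities, and let $d_j(x)=dist(x,F\cup S_j)$. We read the distance to the empty set as a single, arbitrarily large number. When $x$ arrives we toss an independent coin for each $j$, and with probability
$$p_j=\min\{1,\ q(d_{j-1}(x)-d_j(x))/f_j\}$$
we open the site of $S_j$ nearest to $x$. Only finitely many $p_j$ are positive, and the first demand always opens a site.

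Fix $\theta$, and let $\gamma_x$ be the expected cost of $x$ if it arrives next. The service cost of $x$ is at most its distance to the nearest site, plus the gaps $d_{j-1}(x)-d_j(x)$ of the coins which fail. So coin $j$ accounts for an expected cost of at most $p_jf_j+(1-p_j)(d_{j-1}(x)-d_j(x))$. This is at most $1+q$ times the gap. It is also at most $f_j$, since $p_j<1$ forces the gap below $f_j$. Hence, for any $-\infty\le h\le i$,
$$\gamma_x\le(1+q)\big(dist(x,F)-d_h(x)+d_i(x)\big)+\sum_{h<j\le i}f_j.\tag{5}$$

Fix an optimum cluster $C$ whose center $c$ has cost $f^*$, and define $\delta_z$, $A$ and $U$ as before. Let $J$ be the least index with $f_J\ge f^*$, so that $d_J(x)\le\delta_x$. Let $r=dist(c,F)$ and $\rho_j=dist(c,S_j)$. For $z\in U$, let $h(z)$ be the largest $j\le J$ with $\rho_j+2\delta_z\ge r$. It exists because $S_j$ is empty for small $j$. By the triangle inequality, every $x\in C$ has
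$$d_{h(z)}(x)\ge r-2\delta_z-\delta_x.\tag{6}$$
We give $z$ the potential
$$\phi_z=\kappa\sum_{h(z)<j\le J}f_j,\qquad\text{where }\kappa=\frac{2(1+q)}{q}=2+\frac5e .$$
It never increases with time.

As in [8] and [4], we pay for a distant demand by comparing it with one closer to the center. Here we make the comparison for every pair.

**Lemma 3.1** *Let $x,z\in U$ be distinct, with $\delta_x\le\delta_z$. Let $D$ be the expected decrease of $\phi_z$ if $x$ arrives next. Then $\gamma_x+\gamma_z\le D+5(1+q)(\delta_x+\delta_z)$.*

**Proof:** Let $h=h(z)$, and let $p_j$ be the probabilities for $x$. If coin $j$ succeeds with $h<j\le J$, a site opens within $\rho_j+2\delta_x\le\rho_j+2\delta_z$ of $c$, and the term $f_j$ leaves $\phi_z$. Thus $D\ge\kappa\sum_{h<j\le J}p_jf_j$.

Suppose none of these $p_j$ equals $1$. Then by (6),
$$D\ge2(1+q)(d_h(x)-d_J(x))\ge2(1+q)(r-2\delta_z-2\delta_x).$$
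By (5) with an empty sum, $\gamma_x+\gamma_z\le(1+q)(2r+\delta_x+\delta_z)$, and the claim follows.

Otherwise let $i$ be the largest index in $(h,J]$ with $p_i=1$. Then $D\ge\kappa f_i+2(1+q)(d_i(x)-\delta_x)$. Apply (5) to both points, summing over all $j\le i$, and use $d_i(z)\le d_i(x)+\delta_x+\delta_z$. This gives
$$\gamma_x+\gamma_z\le(1+q)(2d_i(x)+\delta_x+\delta_z)+\frac{2e}{e-1}f_i .$$
The claim follows because $2e/(e-1)<\kappa$. ■

**Theorem 3.1** *For positive costs on a known finite set of sites and random order, this algorithm is $(5+2e)$-competitive, without knowledge of $n$.*

**Proof:** Condition on $\theta$ and on the positions of the demands outside $C$. Let $\Phi$ be the average of $\phi_z$ over $U$, or zero if $U$ is empty. Demands outside $C$ cannot increase $\Phi$. We claim that each arrival $x$ from $C$ satisfies
$$E[\gamma_x+\Phi'-\Phi]\le5(1+q)E[\delta_x].$$

If $|U|\ge2$, pick $z$ uniformly from $U\setminus\{x\}$. Then $(x,z)$ is a uniform ordered pair of distinct points of $U$, and $E[\Phi-\Phi']$ is the expected decrease of $\phi_z$. Summing lemma 3.1 over unordered pairs and dividing by $|U|(|U|-1)$ proves the claim. If $U=\{x\}$, then (5) with $h=h(x)$ and $i=J$, together with (6), gives $\gamma_x\le5(1+q)\delta_x+\phi_x$.

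The expected cost of $C$ is therefore at most $5(1+q)A$ plus the initial potential, which is at most $\kappa f_J\,e/(e-1)$. Over the choice of $\theta$, the number $\ln(f_J/f^*)$ is uniform in $[0,1)$, so $E[f_J]=(e-1)f^*$. The total is at most $5(1+q)A+\kappa ef^*=(5+2e)(A+f^*)$. We finish by summing over the clusters. ■

## 4. Adversarial Stopping and Adversarial Order

We return to unit facility costs and $q=1/3$. An adversary who hides the length of the input can pose a rent-or-buy problem at many places at once. Combining the classical lower bound for that problem [7] with a star metric gives the following limit. It applies to the algorithm of section 2 and to the uniform algorithms of [6, 8].

**Theorem 4.1** *Suppose a randomized algorithm does not know $n$ and opens facilities only at demands which have arrived. Then its random-order competitive ratio, against an optimum which may open anywhere, is at least $2/(1-e^{-2})$.*

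**Proof:** Take a star with $k$ leaves and edges of length $\delta=1/L$, where $L\ge3$ is an integer. At each step the input ends with probability $p$, and otherwise a demand appears at a uniformly random leaf. Given the multiset of demands, their order is uniform. So on this random input, a $\rho$-competitive algorithm pays at most $\rho$ times the expected optimum.

Choose $p$ so that $p/(p+(1-p)/k)=2\delta$. Then, whatever has happened so far, a given leaf receives at least $i$ more demands with probability $(1-2\delta)^i$.

Fix a leaf. Let $N$ be its total number of demands, and let $N'$ count those served once a facility is open there. The center of the star is never opened, so the other $N-N'$ demands pay $2\delta$ each. Given the history up to an opening at this leaf, the expectation of $N'$ is at most $1+\sum_{i\ge1}(1-2\delta)^i=1/(2\delta)$. Hence the expected facility cost at the leaf is at least $2\delta E[N']$. The expected total cost at the leaf is then at least $2\delta E[N]=1-2\delta$.

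An offline solution can open the center and pay $\min(1,\delta N)$ for each leaf. The expectation of this payment is
$$\delta\sum_{i=1}^L(1-2\delta)^i=\tfrac12(1-2\delta)\big(1-(1-2/L)^L\big).$$
As $k\to\infty$ the cost of the center becomes negligible, so $\rho\ge2/(1-(1-2/L)^L)$. Now let $L\to\infty$. ■

If the adversary chooses the order as well, every randomized algorithm has ratio $\Omega(\log n/\log\log n)$ [3]. Our algorithm meets this bound with no changes. The proof uses geometrically growing balls around each center, as in [3, 8].

**Theorem 4.2** *For uniform facility costs and any order fixed in advance, the algorithm of section 2 is $O(\log n/\log\log n)$-competitive.*

**Proof:** Fix a cluster $C$ and a number $s\ge0$. Consider the demands $x\in C$ which have $\delta_x\le s$ and arrive with $\alpha_x>\delta_x+s$. Each is opened only in rows with $b>s$, and leaves those rows with $b\le s$. Their sets $O$ are therefore disjoint, and their radii on arrival sum to at most $1/q$.

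Let $k$ be the least positive integer with $k^k\ge n$, and let $s_i=k^iA/|C|$ for $0\le i\le k$. For each $x\in C$ take the least $i$ with $\delta_x\le s_i$, which exists because $s_k\ge A$. Then $s_i\le A/|C|+k\delta_x$. Either $x$ is counted above for $s=s_i$, or it arrives with $\alpha_x\le\delta_x+s_i$. Hence
$$\sum_{x\in C}\gamma_x\le(1+q)\sum_{x\in C}\alpha_x\le(1+q)\Big(\frac{k+1}{q}+(k+2)A\Big),$$
and $k=O(\log n/\log\log n)$. ■

## 5. Uniform Facility Location with a Small Table

The table of section 2 may come to hold about $n$ different solutions. A constant number is nearly as good.

Divide $[0,1)$ into $m\ge2$ equal blocks, and keep one solution per block. When $x$ arrives, compute $\alpha_x$ as before. Let $O$ consist of the $\lfloor mq\alpha_x\rfloor$ or $\lceil mq\alpha_x\rceil$ blocks where $R_x$ is largest, choosing between the two at random so that $E[|O|]=q\alpha_x$. These choices are independent of the row we actually follow.

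The sets $\{R_x>\alpha_x\}$ and $\{R_x\ge\alpha_x\}$ are unions of blocks, so $O$ still lies between them. The quantity $\gamma_x$ of section 2 still has the same expectation as the true cost of $x$. Lemmas 2.1 and 2.4 are unchanged. So is inequality (2), where we take $\eta=0$ when $G_x=0$.

Now $\eta\le|O|\le q\alpha_x+1/m$, so the last term of (2) is at most $|O|/(2qm)$. Its expectation is therefore at most $\alpha_x/(2m)$, which is at most $\frac{3}{2m}\gamma_x$. The proof of theorem 2.1 then bounds the expected total cost by $8/3$ times the optimum plus a $\frac3{2m}$ fraction of itself. The random-order ratio is at most
$$\frac{8/3}{1-3/(2m)} .$$

Thus $m=O(1/\epsilon)$ solutions give the ratio $8/3+\epsilon$, still without knowledge of $n$. Each arrival needs one nearest-facility search per solution and a sort of $m$ numbers, so for fixed $\epsilon$ the total running time is $O(n^2)$.
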